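\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathds 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\bH}{\mathbf H}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\noindent EFFICIENT ESTIMATION OF THE PARAMETERS\\ OF THE COX--INGERSOLL--ROSS PROCESS: UNORDERED OBSERVATIONS
\vskip 5mm

\noindent Key Words: Cox--Ingersoll--Ross process, unordered observations, Fisher information, asymptotic efficiency, minimax rate.
\vskip 3mm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent ABSTRACT

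A stationary solution of $dr_t=(a-br_t)dt+\sigma\sqrt{r_t}dW_t$ is sampled with step $\Delta$ on $[0,T]$, and only the empirical distribution of the sample is kept. The positive constants $a,b,\sigma$ are all unknown, and the Feller condition is not assumed. The invariant law determines these constants only up to the time scale. We find the exact asymptotics of the Fisher information about the time scale and construct an estimator that attains it. As a consequence, the minimax rate for the drift is $T^{-1/2}+\Delta^{1/2}+(\Delta/\log T)^{1/4}$. In particular, the rate $T^{-1/2}$ survives the loss of the order if and only if $T^2\Delta=O(\log T)$.
\vskip 4mm

\noindent 1. INTRODUCTION

Let $r$ be the Cox--Ingersoll--Ross (CIR) process, that is, the nonnegative solution of
\begin{equation}\label{cir}
dr_t=(a-br_t)dt+\sigma\sqrt{r_t}\,dW_t,\qquad a,b,\sigma>0 .
\end{equation}
Its invariant law is the gamma law with shape $\alpha=2a/\sigma^2$ and rate $\beta=2b/\sigma^2$. We assume that $r_0$ has this law.

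Likelihood inference for \eqref{cir} from a continuous path was developed by Overbeck (1998) and Ben Alaya and Kebaier (2013). For high-frequency samples, Ben Alaya, Kebaier and Tran (2020) proved local asymptotic normality in the drift when $\alpha$ is large, and Ning (2026) extended it to all $\alpha>1$. Cheng, Hufnagel and Masuda (2024) estimated the three parameters jointly.

Dehtiar, Mishura and Ralchenko (2020) proposed a drift estimator that is strongly consistent for every $\alpha>0$. If $m_1$ and $m_2$ are the time averages of $r$ and $r^2$, it equals
\begin{equation}\label{dmr}
\frac{\sigma^2}{2}(\tilde\alpha,\tilde\beta),\qquad
\tilde\alpha=\frac{m_1^2}{m_2-m_1^2},\quad \tilde\beta=\frac{m_1}{m_2-m_1^2}.
\end{equation}
Prykhodko and Ralchenko (2025) proved its asymptotic normality, and Poberezhets and Ralchenko (2026) proved convergence of its moments. This estimator ignores the order of the observations, but it takes $\sigma$ as known. Multiplying $(a,b,\sigma^2)$ by a constant changes only the speed of the process, so the limits of time averages cannot supply $\sigma$. Is the order then really needed, and how accurate can an estimator built from time averages be?

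Data without time labels have been studied from other viewpoints. Huang and Schneider (2009) and Tran, Tran and Nguyen (2026) gave algorithms that try to reconstruct the order. Pemmasani (2026) studied what the law of the occupation times determines about a finite Markov chain. The closest work is that of Smiga et al.\ (2023), who computed the Fisher information of a histogram under a Gaussian approximation of its law. We know of no earlier optimal rate or efficiency bound for a single unordered trajectory of a diffusion.

In this paper the observation is the multiset $\cM=\{r_0,r_\Delta,\dots,r_{n\Delta}\}$, and $T=n\Delta$. We prove that, as $\Delta\to0$ and $T\to\infty$ subject to \eqref{design} below, the Fisher information of $\cM$ about the logarithm of the time scale is equivalent to
\begin{equation}\label{In}
I_n=\frac1{\pi b\Delta}\int_0^\infty\Bigl(\frac s{\sinh s}\Bigr)^2
\arcsin\biggl(1\wedge\sqrt{\frac{b\Delta\log T}{4s}}\biggr)ds .
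\end{equation}
Expanding $\sinh^{-2}s=4\sum_{m\ge1}me^{-2ms}$ gives
\[
I_n\sim\frac{3\zeta(3/2)}{8\sqrt{2\pi}}\sqrt{\frac{\log T}{b\Delta}}\quad\text{if }\Delta\log T\to0,
\qquad
I_n\sim\frac{\pi^2}{12\,b\Delta}\quad\text{if }\Delta\log T\to\infty .
\]
We construct an asymptotically normal estimator of $\sigma^2$ that attains this bound for all positive $a,b,\sigma$ (Theorem~\ref{th:eff}). Inserted into \eqref{dmr}, it gives a drift estimator with the minimax rate, which is also efficient when $T^2\Delta/\log T\to\infty$ (Theorem~\ref{th:drift}). For fixed $\Delta$ there is no uniformly consistent estimator, however long the trajectory is.

The main difficulty is that the likelihood of $\cM$ is a sum over $(n+1)!$ orderings. We do not approximate it. We cut the trajectory at regeneration times and rearrange the pieces, which replaces the score by a much smaller martingale with the same conditional expectation. The cutting is the splitting technique of Nummelin (1978), and permutations of pieces appear in Diaconis and Freedman (1980). The estimator follows the idea of Whittle (1953), with the periodogram replaced by squares of the moment conditions of Hansen and Scheinkman (1995).

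Section~2 collects facts about the transition density. Section~3 bounds the information from above. Section~4 constructs the estimators and proves their optimality.
\vskip 3mm

\noindent 2. PRELIMINARIES

Throughout the paper
\begin{equation}\label{design}
T\to\infty,\qquad \Delta\le1,\qquad T\ge\Delta^{-\kappa}\quad\text{for some fixed }\kappa>0 .
\end{equation}
The parameter $(a,b,\sigma)$ may depend on $n$, but it stays in a compact subset of $(0,\infty)^3$. Thus all results are locally uniform. Estimates are meant for large $n$. The constants $c,C$ and those implied by $\lesssim,\asymp$ may depend on the compact set, on $\kappa$ and on the order of a moment. Put
\[
t=b\Delta,\quad h=\sqrt t,\quad R=\log T,\quad \Lambda=R\wedge\Delta^{-1},\quad J=\sqrt{\Lambda/\Delta}.
\]
Then $\log n\lesssim R$ and $I_n\asymp J\gtrsim1/h$.

Let $X_i=\sqrt{\beta r_{i\Delta}}$. We write $\mu$ both for the law of $X_i$ and for its density $2x^{2\alpha-1}e^{-x^2}/\Gamma(\alpha)$. Norms without a subscript are $L^2$ norms. The superscript $+$ means that $\alpha$ is replaced by $\alpha+1$.

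\begin{prop}\label{prop:kernel}
\begin{enumerate}[1)]
\item The chain $X$ is reversible, with transition operator $P=e^{-tA}$, where $A=\nabla^*\nabla$ in $L^2(\mu)$ and $\nabla=\frac12\partial_x$. The normalized Laguerre polynomials $e_k$ in $x^2$ form an orthonormal basis, and $Ae_k=ke_k$. The functions $\bar e_k=\nabla e_k/\sqrt k=\pm\alpha^{-1/2}xe^+_{k-1}$, $k\ge1$, are orthonormal.
\item Let $\rho=e^{-s}$ and $\varsigma=\sqrt{1-\rho}$. The kernel of $e^{-sA}$ with respect to $\mu$ is
\begin{equation}\label{hh}
p_s(x,y)=\varsigma^{-2\alpha}e^{-\rho(x^2+y^2)/\varsigma^2}\Phi\bigl(\sqrt\rho\,xy/\varsigma^2\bigr),\qquad
\Phi(v)=\sum_{m\ge0}\frac{v^{2m}}{m!\,(\alpha)_m}.
\end{equation}
Moreover, $\iint|p_s-1|\,d\mu\,d\mu\lesssim e^{-s}$ for $s\ge1$.
\item With $u=(y-\sqrt\rho\,x)/\varsigma$,
\begin{gather}
p_s(x,y)\mu(y)\asymp\frac1\varsigma\Bigl(\frac{y^2}{\varsigma^2+\sqrt\rho\,xy}\Bigr)^{\alpha-1/2}e^{-u^2},\qquad
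|\partial_x\log p_s(x,y)|\lesssim\frac{1+|u|}\varsigma,\label{gauss}\\
\sup_yp_s(x,y)\lesssim\frac1{\varsigma\mu(x)}\qquad\text{for }x\gtrsim\varsigma.\label{sup}
\end{gather}
Under $p_s(x,y)\mu(dy)$ the variable $u$ has sub-Gaussian tails, uniformly in $s$ and $x$.
\end{enumerate}
\end{prop}

Statement 1) and the Hille--Hardy formula \eqref{hh} are classical (Szeg\H o, 1975, Ch.~5). The mixing bound follows from the eigenfunction expansion. The asymptotics of modified Bessel functions give $\Phi(v)\asymp(1+v)^{1/2-\alpha}e^{2v}$ and $\Phi'/\Phi=2+O(1/(1+v))$. Statement 3) follows from these relations, the symmetry of $p_s$ and the following elementary bounds for $D=\varsigma^2+\sqrt\rho\,xy=\varsigma^2+y(y-\varsigma u)$:
\[
y/D\lesssim(1+|u|)/\varsigma,\qquad y^2/D\lesssim1+u^2,\qquad D/y^2\lesssim(1+|u|)(1+\varsigma/y)^2 .
\]

\begin{lem}\label{l:weyl}
Let $\Delta\to0$. Let $0\le\chi\le1$, with $\chi(x)=1$ for $o(\Lambda)\le x^2\le(1-o(1))R$ and $\chi(x)=0$ for $x^2\ge(1+o(1))R$. If $g$ is continuous on $[0,\infty)$ and $g(s)=O(e^{-cs})$, then
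\[
\sum_kg(tk)\|\chi e_k\|^2=\frac2{\pi t}\int_0^\infty g(s)\arcsin\Bigl(1\wedge\sqrt{tR/(4s)}\Bigr)ds+o(J).
\]
For $g=2\varphi^2$, where $\varphi(s)=s/(2\sinh s)$, the right-hand side is $I_n+o(J)$.
\end{lem}
\begin{proof}
For $g(s)=e^{-\lambda s}$ the sum is $\int\chi^2p_{\lambda t}(x,x)\mu(dx)$. By \eqref{hh},
\[
p_s(x,x)\mu(x)\sim(\pi s)^{-1/2}e^{-x^2\tanh(s/4)}\qquad\text{as }s\to0,\ x^2/s\to\infty .
\]
For fixed $K$ the region $x\le Kh$ contributes $O(1)$. Hence the sum is $\int_0^{\sqrt R}(\pi\lambda t)^{-1/2}e^{-\lambda tx^2/4}dx+o(J)$. This integral equals the main term in the statement, as differentiation in $R$ shows, and it is $O(J)$. For general $g$, approximate $g(s)e^{cs/2}$ uniformly by polynomials in $e^{-s}$.
\end{proof}
\vskip 3mm

\noindent 3. THE INFORMATION IN AN UNORDERED SAMPLE

Let $\prob_\theta$ correspond to the parameter $e^\theta(a,b,\sigma^2)$. Under $\prob_\theta$ the constants $\alpha,\beta$ are unchanged and $t$ becomes $te^\theta$. The score of the ordered sample at $\theta=0$ is $S=\sum_{i=1}^n(\dot p/p_t)(X_{i-1},X_i)$, where
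\begin{equation}\label{pdot}
\dot p(x,y)=t\,\partial_tp_t(x,y)=-t\int\nabla_zp_{t/2}(z,x)\,\nabla_zp_{t/2}(z,y)\,\mu(dz).
\end{equation}
The score of $\cM$ is $\bar S=\E[S\mid\cM]$, and the Fisher information of $\cM$ is $\cI_n=\E\bar S^2$.

We begin with the rearrangement identity. Suppose that weights $w_j>0$ and probability measures $\nu_j=q_j\mu$, $j\ge1$, satisfy
\begin{equation}\label{minor}
\sum_jw_jq_j(x)q_j(y)\le p_t(x,y).
\end{equation}
Given the infinite path, label its steps independently. Step $i$ gets the label $L_i=j$ with probability $w_jq_j(X_{i-1})q_j(X_i)/p_t(X_{i-1},X_i)$, and the label $0$ with the remaining probability. Then $\prob(L_i=j)=w_j$. Given the past and $L_i=j$, the point $X_i$ has law $\nu_j$.

Let $\xi_{jk}$, $k\ge1$, be the end point of the $k$th step labelled $j$, and let $\xi_{j0}$ be the starting point of the first such step. The variables $\xi_{j0},\xi_{j1},\dots$ are independent, and all but the first have law $\nu_j$. Put $N_j=\#\{i\le n:L_i=j\}$, and let $\cU$ be generated by $\cM$, $X_0$, $X_n$ and all the $N_j$. A kernel $H_j\in L^2(\nu_j\otimes\nu_j)$ is called degenerate if it has zero $\nu_j$-mean in each variable. For an integer $M\ge1$ define
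\[
Y_j(M)=\sum_{k=1}^{N_j}y_{jk},\qquad
y_{jk}=\begin{cases}
\frac1M\bigl(H_j(\xi_{j0},\xi_{jk})+2\sum_{l=1}^{k-1}H_j(\xi_{jl},\xi_{jk})\bigr),&k\le M,\\[1mm]
\frac1{k-1}\sum_{l=1}^{k-1}H_j(\xi_{jl},\xi_{jk}),&k>M .
\end{cases}
\]

\begin{lem}\label{l:swap}
The variables $\sum_{i\le n}\ind_{L_i=j}H_j(X_{i-1},X_i)$ and $Y_j(M)$ have the same conditional expectation given $\cU$ on $\{N_j=0\}\cup\{N_j>M\}$. For $M=1$ this holds everywhere. Moreover, $\xi_{j0}$ has a density $f$ with respect to $\nu_j$ that satisfies
\begin{equation}\label{entr}
f-Pf=w_j(1-q_j),\qquad |f-Pf|\le1 .
\end{equation}
\end{lem}
\begin{proof}
1. The density of the labelled path with respect to $\mu^{\otimes(n+1)}$ is a product of symmetric functions of $(X_{i-1},X_i)$. At a step labelled $j$ the factor is $w_jq_j(X_{i-1})q_j(X_i)$. Cutting the path at these steps leaves an initial piece, $N_j-1$ inner pieces and a final piece. The $k$th inner piece starts at $\xi_{jk}$. Reversing or permuting inner pieces, together with their labels, changes neither the density nor the variables that generate $\cU$.

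Let $x_k$ be the starting point of the $k$th step labelled $j$. For $1\le l<k\le N_j$, reverse the stretch formed by the pieces $l,\dots,k-1$. This exchanges $x_k$ and $\xi_{jl}$ and fixes $\xi_{jk}$. Hence $H_j(x_k,\xi_{jk})$ and $H_j(\xi_{jl},\xi_{jk})$ have the same conditional expectation. Averaging over $l$ settles the case $M=1$.

If $N_j>M$, we may also permute the first $M$ inner pieces. So the conditional expectations of $H_j(\xi_{j0},\xi_{jk})$, $k\le M$, coincide, and so do those of $H_j(\xi_{jl},\xi_{jk})$, $1\le l<k\le M$. In both $Y_j(1)$ and $Y_j(M)$ these two families have total weights $1$ and $M-1$.

2. Let $P_j$ be the operator with the nonnegative symmetric kernel $p_t-w_jq_j\otimes q_j$. It has norm less than one. Summing over the time of the first label $j$ gives $f=w_j\sum_{m\ge0}P_j^m1\in L^2(\mu)$. Now \eqref{entr} follows from $f=w_j+P_jf$, $\nu_j(f)=1$ and $w_jq_j\le1$.
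\end{proof}

Next we choose the labels. Put $z_j=jh$, $C_1=(0,2h)$ and $C_j=[z_j,z_{j+1})$ for $j\ge2$. Define
\begin{gather*}
q_j=p_{t/2}(z_j,\cdot),\qquad w_j=ch\mu(z_j),\qquad \varepsilon_j=1\wedge(jt)^{-1},\\
\psi_z=\frac{\nabla_zp_{t/2}(z,\cdot)}{q_j}\quad(z\in C_j),\qquad
H_j(x,y)=-\frac t{w_j}\int_{C_j}\psi_z(x)\psi_z(y)\,\mu(dz).
\end{gather*}
The kernels $H_j$ are degenerate. By \eqref{pdot}, $S$ is the conditional expectation of $\sum_j\sum_{i\le n}\ind_{L_i=j}H_j(X_{i-1},X_i)$ given the path. Since $\mu(z_j+v)\lesssim\mu(z_j)e^{-2z_jv}$ for $0\le v\le h$, we have $\mu(C_j)\lesssim\varepsilon_jw_j$. Note also that $\sum_{z_j^2\le2R}\varepsilon_j^2\lesssim J$.

\begin{lem}\label{l:atoms}
If $c$ is small enough, then \eqref{minor} holds. For every $p<\infty$, $z\in C_j$ and $0\le l<k$,
\[
\|\psi_z\|_{L^p(\nu_j)}\lesssim1/h,\qquad \|H_j(\xi_{jl},\xi_{jk})\|_p\lesssim\varepsilon_j .
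\]
\end{lem}
\begin{proof}
1. We have $p_t(x,y)=\int\mu(z)p_{t/2}(z,x)p_{t/2}(z,y)\,dz$. By \eqref{gauss}, the integrand is comparable to a Gaussian function $g(z)$ with variance of order $t$, multiplied by power factors. These factors vary by a bounded ratio on $[z_j-h/2,z_j+h/2]$, and $g(z)\lesssim g(z+v)+g(z-v)$ for $|v|\le h$. So the integral over this interval is at least $ch\mu(z_j)q_j(x)q_j(y)$. This proves \eqref{minor}.

2. Let $u(y)$ be the variable of Proposition~\ref{prop:kernel} for $s=t/2$ and $x=z_j$. By \eqref{gauss},
\[
|\psi_z(y)|\lesssim h^{-1}e^{C|u(y)|},\qquad |H_j(x,y)|\lesssim\varepsilon_je^{C|u(x)|+C|u(y)|}.
\]
Since $u$ is sub-Gaussian under $\nu_j$, it remains to show that $\nu_j(fe^{\lambda|u|})\lesssim1$ for each $\lambda$, with $f$ from \eqref{entr}.

If $jt\le1$, then $tz_j\le h$, and \eqref{gauss} gives $e^{\lambda|u|}q_j\lesssim p_{3t/2}(z_j,\cdot)$. Thus $\nu_j(fe^{\lambda|u|})\lesssim\nu_j(Pf)\le2$.

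If $jt>1$, then \eqref{minor} and \eqref{entr} give
\[
\operatorname{Var}_{\nu_j}f\le w_j^{-1}\langle f,(1-P)f\rangle=w_j\sum_{m\ge1}\bigl(p_{mt}(z_j,z_j)-1\bigr).
\]
For $m\le\lceil1/t\rceil$ we have $w_jp_{mt}(z_j,z_j)\lesssim e^{-cm}$ by \eqref{gauss}. Each later term is at most $e^{-t}$ times the preceding one. So the variance is bounded, and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For deterministic $M_j$, a sum of the variables $Y_j(M_j)$ is the terminal value of a martingale in $i$ whose nonzero increments are the $y_{jk}$. The Marcinkiewicz--Zygmund inequality, applied given $\xi_{jk}$, yields $\|y_{jk}\|_p\lesssim\varepsilon_j\sqrt k/(k\vee M_j)$. By the inequalities of Burkholder, Minkowski and H\"older, for every index set $\cJ$ and $p\ge2$,
\begin{equation}\label{burk}
\Bigl\|\sum_{j\in\cJ}Y_j(M_j)\Bigr\|_p^2\lesssim\sum_{j\in\cJ}\varepsilon_j^2\sum_{k\le n}\frac k{(k\vee M_j)^2}\,\prob(N_j\ge k)^{1/p}.
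\end{equation}
The choice $M_j=1$ loses a factor $\log n$. The next lemma removes this loss. Put
\[
\cJ_0=\{j:R^{-4}\le z_j^2\le R-R^{1/4}\},\qquad
Q_j=\frac2{nw_j}\sum_{1\le l<k\le N_j}H_j(\xi_{jl},\xi_{jk}).
\]

\begin{lem}\label{l:reduce}
We have $\bigl\|\E[S-\sum_{j\in\cJ_0}Q_j\mid\cU]\bigr\|^2=o(J)$. For every $\cJ\subset\cJ_0$ we have $\|\sum_{j\in\cJ}Q_j\|^2\lesssim\sum_{j\in\cJ}\varepsilon_j^2$.
\end{lem}
\begin{proof}
Write $\tau_m(j,j')=\prob(L_{i+m}=j'\mid L_i=j)$. For $m\ge1$ this equals $w_{j'}p_{mt}(z_j,z_{j'})$.

1. \emph{Indices in $\cJ_0$.} Here $nw_j\gtrsim e^{R^{1/4}}R^{-C}/h$. Divide time into blocks of $\lceil R^2/t\rceil$ steps. The number $N$ of labels $j$ in a block satisfies
\[
\E N^k\le k!\,G^{k-1}\E N,\qquad G=\sum_{0\le m\le\lceil R^2/t\rceil}\tau_m(j,j)\lesssim R^C/h .
\]
The bound on $G$ holds because $\tau_m(j,j)$ decreases in $m$ and is $O(R^Cm^{-1/2})$ for $mt\le1$. By the mixing bound, alternate blocks are independent up to an error $O(ne^{-R^2})$ in total variation. Bernstein's inequality now gives
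\begin{equation}\label{conc}
\prob\bigl(|N_j-nw_j|>nw_j/R\bigr)\le e^{-cR^2}.
\end{equation}
The $k$th increment of $Q_j$ has $L^p$ norm $O(\varepsilon_j\sqrt k/(nw_j))$. So the second assertion follows from \eqref{conc} in the same way as \eqref{burk}.

Take $M_j=\lfloor(1-2/R)nw_j\rfloor$. The $k$th increment of $Y_j(M_j)-Q_j$ has norm $O(\varepsilon_j(1+\sqrt k/R)/M_j)$ for $k\le M_j$, and $O(\varepsilon_j/\sqrt{M_j})$ for $M_j<k\le(1+1/R)nw_j$. Larger $k$ are negligible by \eqref{conc}. Hence $\|\sum_{\cJ_0}(Y_j(M_j)-Q_j)\|^2=o(J)$.

2. \emph{Indices with $z_j^2<R^{-4}$ or $z_j^2\ge R+R^{1/4}$.} Take $M_j=1$. The first group contributes $O(R\cdot R^{-2}/h)=o(J)$ to \eqref{burk}. In the second group \eqref{gauss} gives $\sum_{m=0}^n\tau_m(j,j)\gtrsim1/(z_jh)$. Counting the labels $j$ in $2n$ steps, we get $\prob(N_j\ge1)\lesssim nw_jz_jh\asymp Tz_j\mu(z_j)$. For $p\le4$ the contribution of this group is therefore $O(R^Ce^{-R^{1/4}/4}/h)=o(J)$.

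3. \emph{Indices with $|z_j^2-R|<R^{1/4}$.} There are $O(1+R^{-1/4}/h)$ of them, and $\varepsilon_j^2\lesssim1\wedge(tR)^{-1}$. So the sum of $\varepsilon_j^2$ over them is $O(JR^{-3/4})$. Let $\delta=e^{-\sqrt R}$. If $h\ge\delta^2$, take $M_j=1$. Otherwise put $\ell=\lfloor\delta/h\rfloor$ and take $M_j=\lfloor c\ell\rfloor$ with a small $c$. Since $\E N_j\lesssim R^Ce^{R^{1/4}}/h$, Markov's inequality shows that the inner sum in \eqref{burk} is $O(\sqrt R)$ in both cases. The contribution is again $o(J)$.

4. \emph{Small counts.} When $h<\delta^2$, we must allow for the event $1\le N_j\le M_j$ in step 3. Split those indices into $O(1/\delta)$ groups of at most $\ell$ consecutive ones. Call a group bad if $1\le N_j\le M_j$ for one of its members. We claim that a group is bad with probability $O(R^C\delta)$.

Let $m_0=\lfloor1/(tR)\rfloor$ and $K=\lceil R^2\rceil$. For $j,j'$ in one group and $1\le m\le m_0$, formula \eqref{gauss} gives $\tau_m(j,j')\lesssim m^{-1/2}$. It gives the reverse bound if $m\ge\ell^2$ or $j=j'$.

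Let $j$ be the first label of the group to occur. A trial consists of the $2\ell^2$ steps after an occurrence of $j$, and the next trial starts at the first occurrence of $j$ after that. The number of labels $j'$ in a trial has mean at least of order $\ell$ and second moment $O(\ell^2)$. By the Paley--Zygmund inequality it exceeds $M_{j'}$ with probability at least $c$. So, except with probability $\ell(1-c)^K$, every $j'$ in the group occurs more than $M_{j'}$ times during $K$ trials.

It remains to check that these trials end by time $n$. By the last-exit decomposition, the probability that $j$ does not recur within $m_0$ steps is at most $1/\sum_{m\le m_0}\tau_m(j,j)\lesssim m_0^{-1/2}$. Summing over the last occurrence of $j$ in a trial, we see that the wait after the trial exceeds $m_0$ with probability $O(\ell/\sqrt{m_0})=O(\sqrt R\,\delta)$. Thus the $K$ trials take at most $2Km_0$ steps, except with probability $O(R^3\delta)$.

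Finally, any occurrence of a label of the group is followed, on average, by at least $c\sqrt{m_0}$ labels $j'$ within $m_0$ steps. So the group occurs in the last $2Km_0$ steps with probability $O(K\sqrt{m_0}\,w_{j'})=O(R^Ce^{R^{1/4}}/T)$. The claim follows.

5. \emph{Conclusion.} Let $\mathcal E\in\cU$ be the event that $N_j\le M_j$ for some $j\in\cJ_0$, or that more than $\delta^{-1/8}$ groups are bad. Then $\prob(\mathcal E)\lesssim R^C\delta^{1/8}$. Put $Y=\sum_jY_j(M_j)$, $Y'=\sum_jY_j(1)$, and $Y_\Gamma=\sum_{j\in\Gamma}(Y_j(1)-Y_j(M_j))$ for a group $\Gamma$. By Lemma~\ref{l:swap},
\[
\E[S\mid\cU]=\E\Bigl[Y+\ind_{\mathcal E}(Y'-Y)+\ind_{\mathcal E^c}\sum_{\Gamma\text{ bad}}Y_\Gamma\Bigm|\cU\Bigr].
\]
By \eqref{burk}, $\|Y'-Y\|_4^2\lesssim RJ$ and $\|Y_\Gamma\|_4^2\lesssim R\ell$. The second term therefore has norm $o(\sqrt J)$. The third has norm at most
\[
\delta^{-1/8}\bigl\|\max_\Gamma|Y_\Gamma|\bigr\|_4\lesssim\delta^{-3/8}\sqrt{R\ell}\le\delta^{1/8}\sqrt{R/h}=o(\sqrt J).
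\]
Steps 1--3 show that $\|Y-\sum_{\cJ_0}Q_j\|^2=o(J)$.
\end{proof}

Lemma~\ref{l:reduce} gives the order of $\cI_n$. The constant requires one more projection. Let $\eta_i=(X_{i-1},L_i,X_i)$, and let $\mathcal H$ be the Hilbert space of square integrable $g(\eta_1)$ with $\E[g\mid X_0]=0$. Let $\Pi_0$ be the orthogonal projection onto the closed span of the functions $f(y)-Pf(x)$. Its kernel consists of those $g$ for which also $\E[g\mid X_1]=0$. For a block of $m$ steps define the contraction
\[
\Pi g=m^{-1/2}\,\E\Bigl[\sum_{i=1}^mg(\eta_i)\Bigm|X_0,\,X_m,\text{ the multiset }\{X_0,\dots,X_m\}\Bigr].
\]
For $z\in C_j$ put $\gamma_z(x,l,y)=\ind_{l=j}\psi_z(y)/w_j$. Then $\gamma_z\in\mathcal H$, and
\begin{equation}\label{gam}
\|\gamma_z\|^2\lesssim\frac1{tw_j},\qquad \E[\gamma_z\mid X_1=y]=\nabla_zp_{t/2}(z,y).
\end{equation}

\begin{lem}\label{l:proj}
Let $\Delta\to0$ and $m\asymp n$. Fix $K_0\ge1$ and put $\cJ_1=\{j\in\cJ_0:z_j\ge1,\ jt\le K_0\}$. Then $\|\Pi(1-\Pi_0)\gamma_z\|^2=o(1/(tw_j))$, uniformly in $j\in\cJ_1$ and $z\in C_j$.
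\end{lem}
\begin{proof}
All constants may depend on $K_0$. Note that $tz\lesssim h$ and $h\mu(z)\asymp w_j$.

1. \emph{Localization.} For $v\in L^2(\mu)$ put $\gamma[v]=\int v(\zeta)\gamma_\zeta\,\mu(d\zeta)$. Different cells give orthogonal terms, so $\|\gamma[v]\|^2\lesssim\|v\|^2/t$ by \eqref{gam}. Fix an integer $K_1$ and set
\begin{gather*}
v(\zeta)=\sum_{k\ge1}e^{-2K_1tk}\bar e_k(z)\bar e_k(\zeta)=e^{-2K_1t}\frac{z\zeta}\alpha\,p^+_{2K_1t}(z,\zeta),\\
f=\sum_{l=0}^{K_1-1}\nabla_zp_{(2l+1/2)t}(z,\cdot),\qquad
d_z=\gamma_z-\gamma[v]-\bigl(f(y)-Pf(x)\bigr).
\end{gather*}
Given $X_1$, the three terms of $d_z$ have conditional means obtained by applying $1$, $P^{2K_1}$ and $1-P^{2K_1}$ to $\nabla_zp_{t/2}(z,\cdot)$. Hence $\E[d_z\mid X_1]=0$, and $(1-\Pi_0)\gamma_z=d_z+(1-\Pi_0)\gamma[v]$. By \eqref{sup},
\[
\|\gamma[v]\|^2\lesssim t^{-1}z^2p^+_{4K_1t}(z,z)\lesssim K_1^{-1/2}/(tw_j).
\]
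It therefore suffices to prove that $\|\Pi d_z\|^2=o(1/(tw_j))$ for each fixed $K_1$.

Let $V=[z-K_2h,z+K_2h]$ with an integer $K_2$. With constants independent of $K_2$,
\begin{equation}\label{tail}
\|d_z\|^2\lesssim\frac1{tw_j},\qquad \|d_z\ind_{(x,y)\notin V^2}\|^2\lesssim\frac{e^{-cK_2^2}}{tw_j}.
\end{equation}
To see this, note that \eqref{gauss} and \eqref{sup} give, for $s\asymp t$,
\[
|\nabla_zp_s(z,\cdot)|^2\lesssim(tw_j)^{-1}(1+u^2)\,p_s(z,\cdot),\qquad
v^2\mu\lesssim w_j^{-1}p^+_{2K_1t}(z,\cdot)\mu^+ .
\]
Given the label $j'$, the points $x,y$ are independent with law $\nu_{j'}$, and $\|\psi_\zeta\|_{L^4(\nu_{j'})}\lesssim1/h$ for $\zeta\in C_{j'}$. Since $tz\lesssim h$, displacements from points of $V$ over times of order $t$ are sub-Gaussian on the scale $h$. These facts give \eqref{tail} for each term of $d_z$ separately.

2. \emph{Functions in the range of $\Pi^*$ are almost additive.} Let $k=\Pi^*F$ with $\|F\|=1$. Then $\|k\|\le1$. Also $k$ depends only on $(x,y)$, because $\Pi g=\Pi\,\E[g\mid X_0,X_1]$. In this step the constants may depend on $K_2$.

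On $V^2$ we have $p_t\asymp1/\mu(V)$. So \eqref{minor} also holds for a single new label with $q=\ind_V/\mu(V)$, $\nu=q\mu$ and $w=c\mu(V)$. For $x\in V$, the measure $P(x,\cdot)$ is bounded by a multiple of $\nu P^2$, by \eqref{gauss}. In view of \eqref{entr}, the density of the first starting point with respect to $\nu$ is therefore bounded.

On $V^2$ write $k=k_1(x)+k_2(y)+G(x,y)$, with $G$ degenerate for $\nu$. Put $g=wq(x)q(y)G(x,y)/p_t(x,y)\in\mathcal H$. Lemma~\ref{l:swap} with $M=1$ and the orthogonality of martingale increments give
\[
w\|G\|^2_{\nu\otimes\nu}=\langle k,g\rangle\le\|\Pi g\|\lesssim(R/n)^{1/2}\|G\|_{\nu\otimes\nu}.
\]
Consequently $\|G\ind_{V^2}\|^2\asymp w\|G\|^2_{\nu\otimes\nu}\lesssim R/(nw_j)\to0$.

3. \emph{Conclusion.} From now on the constants do not depend on $K_2$. For large $n$ we have $\|(k_1+k_2)\ind_{V^2}\|\le2$. Divide $V$ into $2K_2$ intervals of length $h$. If two of them, $E$ and $E'$, are equal or adjacent, then $\mu(E)\asymp\mu(E')$ and $p_t\gtrsim1/\mu(E)$ on $E\times E'$. Taking means and variances under the normalized restrictions of $\mu$, we obtain
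\[
\operatorname{Var}_Ek_1+\operatorname{Var}_{E'}k_2+(\operatorname{mean}_Ek_1+\operatorname{mean}_{E'}k_2)^2\lesssim1/\mu(E).
\]
Move a constant from $k_1$ to $k_2$ so that $k_1$ has mean zero on the first interval. Passing along the intervals then gives $\|k_1\ind_V\|+\|k_2\ind_V\|\le e^{CK_2}$.

The function $d_z$ is orthogonal to all functions of $x$ alone and of $y$ alone. Hence, by \eqref{tail},
\[
|\langle k,d_z\rangle|=\bigl|\langle k-k_1\ind_V(x)-k_2\ind_V(y),d_z\rangle\bigr|\lesssim\bigl(o(1)+e^{CK_2-cK_2^2}\bigr)(tw_j)^{-1/2}.
\]
Take the supremum over $F$, let $n\to\infty$, and then let $K_2\to\infty$.
\end{proof}

\begin{thm}\label{th:info}
Under \eqref{design} we have $\cI_n\lesssim J$. If also $\Delta\to0$, then $\cI_n\le(1+o(1))I_n$.
\end{thm}
\begin{proof}
The first assertion follows from Lemma~\ref{l:reduce}. Let $\Delta\to0$. By the same lemma, omitting the $Q_j$ with $j\in\cJ_0\setminus\cJ_1$ costs $O(1/h+J/K_0)=o(J)+O(J/K_0)$ in squared norm. The rest is
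\[
Q=\sum_{j\in\cJ_1}Q_j=\frac2n\sum_{i<i'}\bH(\eta_i,\eta_{i'}),\qquad
\bH=-t\int_{\mathcal C}\gamma_z\otimes\gamma_z\,\mu(dz),\qquad \mathcal C=\bigcup_{j\in\cJ_1}C_j .
\]

1. Divide the $n$ steps into a fixed number $B$ of blocks of almost equal lengths $n_1,\dots,n_B$. The second assertion of Lemma~\ref{l:reduce}, with the same proof, applies to one block or to two adjacent blocks. So the terms of $Q$ with $i'$ in block $m$ and $i$ in block $m-1$ or $m$ have a sum of squared norm $O(J/B^2)$. These sums are orthogonal for different $m$. Omitting all of them costs $O(J/B)$.

2. Condition the remaining terms on the end points and the multisets of all blocks. This $\sigma$-field contains $\sigma(\cM)$, and the blocks are independent given it. The terms from blocks $l$ and $m\ge l+2$ become
\[
\bar Q_{lm}=2n^{-1}\sqrt{n_ln_m}\,(\Pi_l\otimes\Pi_m)\bH ,
\]
where $\Pi_l$ is the operator $\Pi$ of block $l$.

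Every $\Pi_mg$ has mean zero given the path up to the start of block $m$. So the sums $\sum_l\bar Q_{lm}$ are orthogonal for different $m$. For fixed $m$, replace block $m$ by an independent copy. This changes its joint law with the blocks $l\le m-2$ by $O(e^{-cT/B})$ in total variation. Fourth moments grow polynomially in $n$ under both laws, so second moments change by $o(1)$. After the replacement the terms are orthogonal in $l$ as well. Therefore
\[
\Bigl\|\sum_{l\le m-2}\bar Q_{lm}\Bigr\|^2\le2\max_{l,m}\|(\Pi_l\otimes\Pi_m)\bH\|^2+o(1).
\]

3. The $\gamma_z$ from different cells are orthogonal. Lemma~\ref{l:proj} and \eqref{gam} thus give $\|(\Pi_l(1-\Pi_0)\otimes1)\bH\|^2=o(\sum_{\cJ_1}\varepsilon_j^2)=o(J)$. The same holds in the second factor, so
\[
\|(\Pi_l\otimes\Pi_m)\bH\|\le\|(\Pi_0\otimes\Pi_0)\bH\|+o(\sqrt J).
\]
The range of $\Pi_0$ has the orthonormal basis $(e_k(y)-e^{-tk}e_k(x))/\sqrt{1-e^{-2tk}}$, $k\ge1$. By \eqref{gam}, the coordinates of $\Pi_0\gamma_z$ are $(\varphi(tk)/t)^{1/2}\bar e_k(z)$. Using $2\varphi\varphi'\le\varphi^2+\varphi'^2$ for two values $\varphi,\varphi'$, and then Bessel's inequality, we get
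\[
2\|(\Pi_0\otimes\Pi_0)\bH\|^2=2\sum_{k,k'}\varphi(tk)\varphi(tk')\langle\ind_{\mathcal C}\bar e_k,\bar e_{k'}\rangle^2
\le2\sum_k\varphi(tk)^2\|\ind_{\mathcal C}\bar e_k\|^2 .
\]
Since $\mathcal C\subset(0,\sqrt R+h)$ and $\bar e_k^2\mu=(e^+_{k-1})^2\mu^+$, Lemma~\ref{l:weyl} for $\alpha+1$ bounds this by $I_n+o(J)$. Finally let $B,K_0\to\infty$.
\end{proof}
\vskip 3mm

\noindent 4. EFFICIENT ESTIMATION

In this section $\Delta\to0$, unless stated otherwise. Compute $\tilde\alpha,\tilde\beta$ in \eqref{dmr} from the first two moments of $\cM$. By Proposition~\ref{prop:kernel},
\begin{equation}\label{gap}
\operatorname{Var}\Bigl(\frac1n\sum_{i=0}^nf(X_i)\Bigr)\lesssim\frac{\|f\|^2}T ,
\end{equation}
so $\tilde\alpha-\alpha$ and $\tilde\beta-\beta$ are $O_\prob(T^{-1/2})$. Round $\tilde\alpha,\tilde\beta$ up to multiples $\bar\alpha,\bar\beta$ of $T^{-1/2}$.

Let $\ell_k(r)$ be the orthonormal polynomials of the gamma law $\bar\mu$ with shape $\bar\alpha$ and rate $\bar\beta$. They are eigenfunctions of $\bar A=-r\partial_r^2-(\bar\alpha-\bar\beta r)\partial_r$, with eigenvalues $\lambda_k=\bar\beta k$. Fix a smooth nondecreasing function $\chi_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $1\le k\le n$ put
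\begin{gather*}
\chi(r)=\chi_0\Bigl(\frac{\bar\beta r}{\Lambda^{3/4}}\Bigr)\chi_0\Bigl(\frac{R-\bar\beta r}{R^{3/4}}\Bigr),\qquad u_k=\chi\ell_k,\\
Z_k=\frac1{\lambda_k}\sum_{r\in\cM}\bar Au_k(r),\qquad D_k=\sum_{r\in\cM}u_k(r)^2 .
\end{gather*}
Given a guess $v_0>0$ for $\sigma^2$, set
\[
\omega_k=\omega(v_0\Delta\lambda_k/2),\qquad \omega(s)=\frac{s\,\ind_{s\ge1/\Lambda}}{4\cosh^2(s/2)} .
\]
Let $\hat v(v_0)$ be the root $v$ of
\begin{equation}\label{est}
\sum_k\omega_kZ_k^2=\sum_k\omega_kD_k\coth\frac{v\Delta\lambda_k}4 .
\end{equation}
The right-hand side is monotone in $v$. If there is no unique root, put $\hat v(v_0)=1$. Our estimator is $\hat\sigma^2=\hat v(v_1)$, where $v_1$ is $\hat v(1)$ rounded up to a multiple of $J^{-1/2}$. It depends only on $\cM$ and $\Delta$.

In the next two lemmas $\bar\alpha,\bar\beta,v_0$ are deterministic, with $|\bar\alpha-\alpha|+|\bar\beta-\beta|\lesssim T^{-1/2}$ and $v_0\asymp1$. We rescale $r$ so that $\beta=1$, and we regard functions of $r=x^2$ as functions of $x$. Primes denote derivatives in $r$. Put
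\[
s_k=t\lambda_k,\qquad f_k=Au_k/\lambda_k,\qquad F=(\omega_k^{1/2}f_k)_{k\le n},\qquad d(s)=\frac s{2\sinh^2(s/2)} .
\]
If $g(s)=sm(s)$ extends continuously to zero, then $m(tA)f_k$ means $g(tA)u_k/s_k$. With this convention let $U=(1-P)^{-1}F$, and define
\[
\mathsf F_m=\sum_{i=0}^mF(X_i),\qquad
G=\frac1n\Bigl(|\mathsf F_n|^2-\sum_{i=0}^nF\cdot(U+PU)(X_i)\Bigr).
\]
The variable $G$ involves the true parameter, but it depends on the sample only through $\cM$.

\begin{lem}\label{l:var}
We have $\E G^2\le2\sum_k\omega_k^2\coth^2(s_k/2)\|u_k\|^2+o(J)$ and $\E[GS]=-\sum_k\omega_kd(s_k)\|u_k\|^2+o(J)$.
\end{lem}
\begin{proof}
1. \emph{The $u_k$ are approximate eigenfunctions.} On the support of $\chi$ the ratio of the two gamma densities tends to one. Hence $\sum_k\langle u_k,f\rangle^2\le(1+o(1))\|\chi f\|^2$ for all $f$. By Lemma~\ref{l:weyl}, $\sum_ke^{-cs_k}\|u_k\|^2\lesssim J$.

With $g_0(r)=\bar\alpha-\alpha-(\bar\beta-1)r$ we have $A=\bar A+g_0\partial_r$, and so
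\begin{equation}\label{res}
(A-\lambda_k)u_k=-2r\chi'\ell_k'+(\bar A\chi)\ell_k+g_0u_k' .
\end{equation}
Here $\int r(\ell_k'^2+\ell_k^2)\,d\bar\mu\lesssim k$ and $r\chi'^2+(r\chi'')^2\lesssim\Lambda^{-1/2}$. Therefore $\|(A-\lambda_k)u_k\|^2\lesssim k\Lambda^{-1/2}$.

Let $m(s)$ be one of the functions $(1-e^{-s})^{-1}$, $\coth(s/2)$, $\coth^{1/2}(s/2)$, $d(s)^{1/2}$. Then $g(s)=sm(s)$ satisfies $|g(s')-g(s)|\lesssim(1+s^{-1/2})|s'-s|$. The spectral theorem gives
\[
\|m(tA)f_k-m(s_k)u_k\|^2\lesssim\frac{1+1/s_k}{k\sqrt\Lambda},\qquad \|f_k-u_k\|^2\lesssim\frac1{k\sqrt\Lambda}.
\]
Now $\omega_k\lesssim s_ke^{-cs_k}$, and $\omega_k=0$ unless $s_k\gtrsim1/\Lambda$. Hence
\begin{equation}\label{quasi}
\sum_k\omega_k\Bigl(\|m(tA)f_k-m(s_k)u_k\|^2+\coth\frac{s_k}2\,\|f_k-u_k\|^2\Bigr)\lesssim\frac{\log\Lambda}{\sqrt\Lambda}\to0 .
\end{equation}

Let $\Sigma$ be the covariance matrix of $\zeta_i=U(X_i)-PU(X_{i-1})$. It is the Gram matrix of the functions $\omega_k^{1/2}\coth^{1/2}(tA/2)f_k$. By \eqref{quasi}, the operator with these columns is within $o(1)$, in Hilbert--Schmidt norm, of the operator with columns $\omega_k^{1/2}\coth^{1/2}(s_k/2)u_k$. Bessel's inequality and the triangle inequality for Schatten norms yield
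\[
\|\Sigma\|_{\rm op}\lesssim1,\qquad\tr\Sigma\lesssim J,\qquad
\tr\Sigma^2\le\sum_k\omega_k^2\coth^2(s_k/2)\|u_k\|^2+o(J).
\]
In the same way $\|v\cdot U\|^2\lesssim\Lambda$ for unit vectors $v$, and $\mu(|U|^2)\lesssim\Lambda J$.

2. \emph{Pointwise bounds.} Let $\eta=e^{-R^{3/4}/3}$. On the support of $\chi$ we have $1\le x^2\le R-R^{3/4}/2$. By \eqref{res}, $|f_k|\lesssim R^C(|\ell_k|+|\ell_k'|\sqrt{r/\lambda_k})$ there. So \eqref{sup}, applied on the diagonal for $\bar\alpha$ and $\bar\alpha+1$, gives
\begin{equation}\label{supF}
\sup|F|^2+\sup\sum_ke^{-cs_k}u_k^2\lesssim\eta T/h .
\end{equation}
For $x$ in this support and all $y$, \eqref{sup} also gives $p_s(x,y)\lesssim\eta T(1+s^{-1/2})$.

Further, $\Phi(v)\le e^{v^2/\alpha}$ and $\Phi(v)\lesssim e^{3v}$. So \eqref{hh} gives $p_s(x,y)\le1+C/R$ whenever $\rho\le1/R$ and $\rho y^2\notin[R^{-2},R^2]$. The remaining $s$ lie in two intervals of length $O(\log R)$. Therefore
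\begin{equation}\label{green}
\sum_{i=1}^mp_{it}(x,y)\le m+o(n)\qquad\text{uniformly in such $x$, all $y$ and $m\le n$.}
\end{equation}

3. \emph{The second moment.} We claim that, uniformly in the starting point $x>0$, in $m\le n$ and in unit vectors $v$,
\begin{equation}\label{cov}
\E_x(v\cdot\mathsf F_m)^2\le m\,v^\top\Sigma v+o(n).
\end{equation}
By the strong Markov property we may assume that $x$ lies in the support of $\chi$. Write $\mathsf F_m=F(x)+PU(x)-PU(X_m)+\sum_{i=1}^m\zeta_i$. In the direction $v$, the first three terms and $\zeta_1$ have second moments $O(\eta T\Lambda/h)=o(n)$. The other increments are orthogonal, and \eqref{green} bounds the sum of their second moments by $(m+o(n))v^\top\Sigma v$. This proves \eqref{cov}.

Summing the increments of $|\mathsf F_i|^2+2\mathsf F_i\cdot PU(X_i)$ gives
\[
nG=2\sum_{i=1}^n\mathsf F_{i-1}\cdot\zeta_i-2\mathsf F_n\cdot PU(X_n).
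\]
By reversibility, \eqref{cov} also bounds $\E[(v\cdot\mathsf F_m)^2\mid X_m=x]$. So the last term has second moment $O(n\Lambda J)$. The terms of the sum are orthogonal, and $\mathsf F_{i-1}$ and $\zeta_i$ are independent given $X_{i-1}$. Hence $\E(\mathsf F_{i-1}\cdot\zeta_i)^2\le(i-1)\tr\Sigma^2+o(n)\tr\Sigma$. It follows that $\E G^2\le2\tr\Sigma^2+o(J)$.

4. \emph{The covariance with the score.} Keep the function $G$ fixed and differentiate its mean in $\theta$. The law $\mu$ does not depend on $\theta$, so
\[
\E[GS]=-\frac2n\sum_k\omega_k\sum_{m=1}^n(n+1-m)\,m\,\langle f_k,tAe^{-mtA}f_k\rangle .
\]
We have $2s\sum_{m\ge1}me^{-ms}=d(s)$, and the nonzero spectrum of $tA$ lies in $[t,\infty)$. So the right-hand side equals $-(1+O(1/T))\sum_k\omega_k\|d(tA)^{1/2}f_k\|^2$. It remains to apply \eqref{quasi}.
\end{proof}

\begin{lem}\label{l:lin}
Let $\Gamma_n=\sum_k\omega_kd(s_k)\|u_k\|^2$. Then $\Gamma_n\asymp J$, and
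\[
\log(\hat v(v_0)/\sigma^2)=-G/\Gamma_n+o_\prob(J^{-1/2})=O_\prob(J^{-1/2}).
\]
\end{lem}
\begin{proof}
Lemmas~\ref{l:weyl} and~\ref{l:var} give $\Gamma_n\asymp J$ and $\E G^2\lesssim J$. With $v=e^\theta\sigma^2$, equation \eqref{est} reads $\Xi(\theta)=0$, where
\[
\Xi(\theta)=\frac1n\sum_k\omega_k\bigl(Z_k^2-D_k\coth(e^\theta s_k/2)\bigr).
\]

1. We show that $\Xi(0)=G+o_\prob(\sqrt J)$. The coordinates of $U+PU$ are $\omega_k^{1/2}\coth(tA/2)f_k$. By \eqref{quasi} and the Cauchy--Schwarz inequality,
\[
\Bigl\|F\cdot(U+PU)-\sum_k\omega_k\coth(s_k/2)\,u_k^2\Bigr\|_{L^1(\mu)}=o(\sqrt J).
\]
This takes care of the terms with $D_k$.

Next, $\sum_if_k(X_i)-Z_k=\lambda_k^{-1}\sum_ig_0u_k'(X_i)$. For any $f$, the spectral theorem gives
\[
\E\Bigl(\sum_if(X_i)\Bigr)^2\lesssim n^2\mu(f)^2+n\|f\|^2+\frac nt\|f\|_{-1}^2,
\]
where $\|f\|_{-1}=\sup\{\langle f,\phi\rangle:\mu(\phi)=0,\ \|\nabla\phi\|\le1\}$. Integration by parts gives $\langle g_0u_k',\phi\rangle=-\langle u_k,g_0\phi'+g_1\phi\rangle$ with $g_1=g_0'+g_0((\alpha-1)/r-1)$. For $r\ge1$ we have $|g_0|+|g_1|\lesssim r/\sqrt T$. Thus
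\[
\sum_k\mu(g_0u_k')^2\lesssim\|\chi g_1\|^2=o(1/T),\qquad
\|g_0u_k'\|^2\lesssim\frac{R^2k}T,\qquad \|g_0u_k'\|_{-1}^2\lesssim\frac{R^2}T .
\]
Since $\omega_k/\lambda_k^2\lesssim te^{-cs_k}/k$, we obtain $\sum_k\omega_k\E(\sum_if_k(X_i)-Z_k)^2=o(n)$. Also $\E|\mathsf F_n|^2\le(n+1)\tr\Sigma\lesssim nJ$. Hence $\sum_k\omega_kZ_k^2=|\mathsf F_n|^2+o_\prob(n\sqrt J)$.

2. The derivative $\Xi'(0)=n^{-1}\sum_k\omega_kd(s_k)D_k$ has mean $(1+1/n)\Gamma_n$. By \eqref{gap} and \eqref{supF} its variance is $O(\eta J/h)=o(J^2)$. Further,
\[
\sup_{|\theta|\le1}|\Xi''(\theta)|\lesssim n^{-1}\sum_ke^{-cs_k}D_k=O_\prob(J).
\]
So $\Xi(\theta)=G+\theta\Gamma_n+o_\prob(\sqrt J)$ uniformly in $|\theta|\le KJ^{-1/2}$, for each $K$. The monotonicity of $\Xi$ completes the proof.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:eff}
Assume \eqref{design} and $\Delta\to0$, and let $I_n$ be given by \eqref{In}. The following statements hold for all positive $a,b,\sigma$.
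\begin{enumerate}[1)]
\item The Fisher information of the unordered sample satisfies $\cI_n/I_n\to1$.
\item $\sqrt{I_n}\,\log(\hat\sigma^2/\sigma^2)\to\mathcal N(0,1)$ in law, locally uniformly in the parameter.
\item Every sequence of positive estimators $v_n=v_n(\cM)$ satisfies
\[
\liminf_{K\to\infty}\,\liminf_{n\to\infty}\sup_{|\theta|\le K/\sqrt{I_n}}
\E_\theta\Bigl[I_n\log^2\frac{v_n}{e^\theta\sigma^2}\wedge4K^2\Bigr]\ge1,
\]
with equality for $v_n=\hat\sigma^2$.
\end{enumerate}
\end{thm}
\begin{proof}
1. Take deterministic $\bar\alpha,\bar\beta,v_0$ as above, with $v_0/\sigma^2\to1$. For $s\ge1/\Lambda$ we have $\omega(s)\coth(s/2)=\varphi(s)$ and $\omega(s)d(s)=2\varphi(s)^2$. By Lemma~\ref{l:weyl}, the indices with $s_k\lesssim1/\Lambda$ or $k>n$ contribute $o(J)$ to the corresponding sums. So Lemmas~\ref{l:weyl} and~\ref{l:var} give
\[
\Gamma_n=I_n+o(J),\qquad \E G^2\le I_n+o(J),\qquad \E[G\bar S]=\E[GS]=-I_n+o(J).
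\]
The Cauchy--Schwarz inequality yields $\cI_n\ge I_n-o(J)$. Together with Theorem~\ref{th:info} this proves 1). It also shows that $\E(G+\bar S)^2=o(J)$.

2. We use Le Cam's discretization argument. With probability arbitrarily close to one, $(\bar\alpha,\bar\beta)$ belongs to a deterministic set of bounded cardinality, and Lemma~\ref{l:lin} applies to each point of this set. Hence $\hat v(1)=\sigma^2+O_\prob(J^{-1/2})$. The same reasoning then applies to $(\bar\alpha,\bar\beta,v_1)$. With step 1 it gives
\begin{equation}\label{expan}
W_n:=\sqrt{I_n}\,\log(\hat\sigma^2/\sigma^2)=\bar S/\sqrt{I_n}+o_\prob(1).
\end{equation}

Write $\E^y$ and $\bar S^y$ for the expectation and the score at $\theta=y/\sqrt{I_n}$. Since \eqref{expan} is locally uniform in the parameter, $W_n-y-\bar S^y/\sqrt{I_n}\to0$ in probability at this $\theta$, uniformly for bounded $y$. Also $\bar S^y/\sqrt{I_n}$ is bounded in $L^2$. For a continuous function $\phi$ with compact support we get
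\[
\frac d{dy}\E^y\bigl[\phi(W_n)e^{-yW_n+y^2/2}\bigr]
=\E^y\Bigl[\phi(W_n)e^{-yW_n+y^2/2}\Bigl(\frac{\bar S^y}{\sqrt{I_n}}-W_n+y\Bigr)\Bigr]\to0 .
\]
Integrating and changing $\phi$, we find that $\E^y\phi(W_n)-\E^0[\phi(W_n)e^{yW_n-y^2/2}]\to0$ for each $y$. The sequence $W_n$ is tight under both laws. So every limit law of $W_n$ at $y=0$ has Laplace transform $e^{y^2/2}$. This proves 2).

3. Clip $\log(v_n/\sigma^2)$ to the interval $|\theta|\le K/\sqrt{I_n}$. The normalized squared error of the clipped estimator is at most the loss in 3). Take the squared cosine prior on this interval. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. This sum is $(1+o(1))I_n+\pi^2I_n/K^2$, which proves the lower bound. Equality for $\hat\sigma^2$ follows from 2).
\end{proof}

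Theorem~\ref{th:eff} supplies the factor that \eqref{dmr} takes as known.

\begin{thm}\label{th:drift}
Assume \eqref{design}. Define
\[
(\hat a,\hat b)=\frac{\hat\sigma^2}2(\tilde\alpha,\tilde\beta),\qquad
\delta_n=T^{-1/2}+\Delta^{1/2}+\Bigl(\frac\Delta{\log T}\Bigr)^{1/4}.
\]
\begin{enumerate}[1)]
\item If $\Delta\to0$, then $|\hat a-a|+|\hat b-b|=O_\prob(\delta_n)$, uniformly on compact sets of parameters.
\item Whether or not $\Delta\to0$, for every parameter set $\Theta$ with nonempty interior there is $c>0$ such that all estimators $b_n=b_n(\cM)$ satisfy
\[
\liminf_{n\to\infty}\,\sup_\Theta\prob\bigl(|b_n-b|\ge c\delta_n\bigr)\ge1/4 .
\]
\item If $\Delta\to0$ and $T^2\Delta/\log T\to\infty$, then $\sqrt{I_n}\,(\hat a/a-1,\ \hat b/b-1)\to(Z,Z)$ in law, where $Z$ is standard normal. Both estimators are efficient in the sense of statement 3) of Theorem~\ref{th:eff}.
\end{enumerate}
\end{thm}
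\begin{proof}
We have $\delta_n\asymp T^{-1/2}+J^{-1/2}$, and the errors of $\tilde\alpha,\tilde\beta$ are $O_\prob(T^{-1/2})$. So 1) follows from Theorem~\ref{th:eff}. In 3) we have $T/J\to\infty$, so the error of $\hat\sigma^2$ dominates. Under $\prob_\theta$ both $a$ and $b$ are multiplied by $e^\theta$, so the lower bound of Theorem~\ref{th:eff} applies to them.

For 2), fix an interior point of $\Theta$ and a small $c_1>0$. By Theorem~\ref{th:info}, the laws of $\cM$ at $\theta=0$ and $\theta=c_1J^{-1/2}$ are at total variation distance at most $\frac12\int\sqrt{\cI_n}\,d\theta\lesssim c_1$.

Now keep $a,\sigma$ fixed and replace $b$ by $b+c_1T^{-1/2}$. By Girsanov's theorem, the Kullback--Leibler divergence between the two stationary path laws on $[0,T]$ is $c_1^2a/(2b\sigma^2)+o(1)$.

For small $c_1$, one of these two alternatives therefore moves $b$ by at least $2c\delta_n$ and moves the law of $\cM$ by at most $1/2$ in total variation. The two error probabilities then add up to at least $1/2$.
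\end{proof}

\begin{remark}
The bound in Theorem~\ref{th:eff} is proved with $\alpha,\beta$ known, and it is attained with $\alpha,\beta$ unknown. It does not involve $\alpha$, so it is the same on both sides of the Feller boundary.
\end{remark}

\begin{remark}
Stationarity and the condition $T\ge\Delta^{-\kappa}$ are used in the proofs, and a fixed horizon is not covered. When $T^2\Delta=O(\log T)$, Theorem~\ref{th:drift} gives the optimal rate $T^{-1/2}$ for the drift, but not the optimal constant.
\end{remark}
\vskip 3mm

\noindent BIBLIOGRAPHY
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ben Alaya, M., Kebaier, A. (2013). Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions. \emph{Stoch. Anal. Appl.} 31, 552--573.
\item Ben Alaya, M., Kebaier, A., Tran, N. K. (2020). Local asymptotic properties for Cox--Ingersoll--Ross process with discrete observations. \emph{Scand. J. Stat.} 47, 1401--1464.
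\item Cheng, Y., Hufnagel, N., Masuda, H. (2024). Estimation of ergodic square-root diffusion under high-frequency sampling. \emph{Econom. Stat.} 32, 73--87.
\item Dehtiar, O., Mishura, Y., Ralchenko, K. (2020). Two methods of estimation of the drift parameters of the Cox--Ingersoll--Ross process: continuous observations. arXiv:2005.05262.
\item Diaconis, P., Freedman, D. (1980). De Finetti's theorem for Markov chains. \emph{Ann. Probab.} 8, 115--130.
\item Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hansen, L. P., Scheinkman, J. A. (1995). Back to the future: generating moment implications for continuous-time Markov processes. \emph{Econometrica} 63, 767--804.
\item Huang, T.-K., Schneider, J. (2009). Learning linear dynamical systems without sequence information. \emph{Proc. 26th International Conference on Machine Learning}.
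\item Ning, B. (2026). Local asymptotic normality for Cox--Ingersoll--Ross drift parameters under high-frequency sampling and the strict Feller condition. arXiv:2611.19479.
\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43, 309--318.
\item Overbeck, L. (1998). Estimation for continuous branching processes. \emph{Scand. J. Stat.} 25, 111--126.
\item Pemmasani, A. (2026). What the occupation law of a finite Markov chain determines: time reversal and principal minors. arXiv:2611.14587.
\item Poberezhets, A., Ralchenko, K. (2026). Asymptotic normality and moment convergence of drift estimators in the CKLS model. arXiv:2612.18404.
\item Prykhodko, O., Ralchenko, K. (2025). Discretization and asymptotic normality of drift parameters estimator in the Cox--Ingersoll--Ross model. \emph{Austrian J. Stat.} 54, 82--99.
\item Smiga, J. A., Radaelli, M., Binder, F. C., Landi, G. T. (2023). Stochastic metrology and the empirical distribution. arXiv:2305.16480.
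\item Szeg\H o, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tran, L. V., Tran, T., Nguyen, P. (2026). Robust SDE parameter estimation under missing time information setting. arXiv:2601.20268.
\item Whittle, P. (1953). Estimation and information in stationary time series. \emph{Ark. Mat.} 2, 423--434.
\end{list}

\end{document}
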